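Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62L05, 60G40

# A SHORT PROOF OF THE LIMITING DESCRIPTION IN A GAUSSIAN ONE-ARMED BANDIT PROBLEM WITH UNKNOWN MEAN AND VARIANCE

Kolnogorov described the limiting Bayesian risk of a Gaussian one-armed bandit with unknown mean and variance by a differential equation in which the variance estimate is a constant parameter. We prove this description by a direct comparison with the problem of known variance. A rule that inspects the income rarely is nearly optimal, and it is insensitive to a small error in the variance. The proof needs neither the recursive equation for unknown variance nor a smoothness assumption on the risk.

*Keywords: one-armed bandit; Bayesian risk; unknown variance; optimal stopping; batch processing.*

## Introduction

This article gives a new proof of the main result of Kolnogorov [1], the limiting description in formulas (31), (32) of that work. We begin with the model. There are $N=MK$ data items, arranged in $K$ batches of size $M$. One of two actions is chosen for each batch on the basis of the previous incomes. The income of the first action has a known distribution with zero mean. The income of the second is normal with mean $Mm$ and variance $MD$, where $m$ and $D$ are unknown. The regret is $N\max(m,0)$ minus the expected total income.

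As in [1], we put $m=\alpha(\overline D/N)^{1/2}$ and $D=\beta\overline D$. The pair $(\alpha,\beta)$ has a fixed continuous prior density $\varrho$ on $\Theta=[-c,c]\times[\beta_0,1]$, where $0<\beta_0<1$. We set $\varrho=0$ outside $\Theta$. The first $k_0=t_0K\ge2$ batches receive the second action, with $t_0\in(0,1)$ fixed. The Bayesian risk $R_N$ is the infimum, over such strategies, of the regret averaged with respect to $\varrho$.

The derivation in [1] starts from a recursion in time, income and sample variance, which goes back to [2]. It finds second-order asymptotics for the Student-type kernel of this recursion and expands the risk in a Taylor series, assuming that the required derivatives exist. For known variance, a continuous-time description appears already in [3]. For that case, [4] gives Lipschitz estimates and the existence of the limit, with a formal passage to the equation. Adusumilli [5] characterizes the limiting Bayesian risk of general bandits using viscosity solutions and limits of experiments; see also [6].

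Our argument compares strategies instead of expanding a recursion. Knowing the variance cannot increase the risk, which gives a lower bound. For the upper bound, we take decisions only at intervals of length $h$ on the unit horizon, at a cost $O(h)$. Such a rule uses at most $1/h$ observations, so an error $d$ in the variance changes its regret by $O(dh^{-1/2})$. The initial stage makes $d$ of order $K^{-1/2}$, so both costs can be made to vanish. The equation then has to be checked only for known variance.

The tools are standard. The reduction to stopping rules is due to [7], and the removal of a Gaussian factor in Section 1 is taken from [4]. Coarse decision grids, substitution of an estimated variance and verification by Dynkin's formula are familiar devices. Inequality (16) is a discrete form of the Lewy–Stampacchia inequality [8], and regularity of the kind obtained here is well known for American options [9].

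Section 1 expresses the risks through stopping rules. Section 2 states and proves the limiting description. A short conclusion follows.

## 1. Stopping Rules for Finding Bayesian Risk

Divide all incomes by $(\overline DN)^{1/2}$ and let each batch take time $\varepsilon=1/K$. The incomes $y_1,y_2,\dots$ of the second action become increments of a Brownian motion with drift $\alpha$ and variance $\beta$ per unit time. If this action is used for a total time $T$, the normalized regret is $\alpha^+-\alpha\mathbf ET$, where $\alpha^\pm=\max(\pm\alpha,0)$. Fix the incomes of the first action and any randomization; their laws do not involve $(\alpha,\beta)$. Then $T/\varepsilon$ is a stopping time for $y_1,y_2,\dots$. So it suffices to consider strategies that use the second action up to a stopping time and the first action afterwards.

After $k=tK\ge2$ batches, put
$$x=\sum_{i=1}^k y_i,\qquad s=t^{-1}\sum_{i=1}^k(y_i-x/k)^2 .$$
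Given $(\alpha,\beta)$, the deviations $y_i-x/k$ are independent of $x$, and their law does not involve $\alpha$. Moreover $s=\beta Z_k$, where $kZ_k$ is chi-squared with $k-1$ degrees of freedom. The density of $Z_k$ is $\psi_k/b_k$, where
$$\psi_k(z)=\Big(\frac k{4\pi}\Big)^{1/2}z^{\frac{k-3}2}e^{-k(z-1)/2},\qquad 
b_k=\Big(\frac k{4\pi}\Big)^{1/2}e^{k/2}\Big(\frac2k\Big)^{\frac{k-1}2}\Gamma\Big(\frac{k-1}2\Big).$$
The chi-squared moments and Stirling's formula give the only two facts that we need:
$$\mathbf E(Z_k-1)^2\le 2/k,\qquad b_k\to1. \tag{1}$$

The joint density of $(\alpha,\beta,x)$ is $(2\pi t)^{-1/2}w$, where
$$w(\alpha;x,\beta,t)=\beta^{-1/2}\exp\Big(-\frac{(x-t\alpha)^2}{2t\beta}\Big)\varrho(\alpha,\beta).$$
The limiting coefficients in [1, (27)] are
$$g_1(x,s,t)=\int\alpha^+w(\alpha;x,s,t)\,d\alpha,\qquad g_2(x,s,t)=\int\alpha^-w(\alpha;x,s,t)\,d\alpha. \tag{2}$$

For $0<t\le1$, let $X_u$ be the Brownian income of the second action on $[t,t+u]$, and let $\mathbf P_{\alpha,\beta}$ be its law. A *rule* is a stopping time $\tau\le1-t$ of $X$. An *$h$-rule* observes only $X_h,X_{2h},\dots$ and stops at one of the moments $0,h,2h,\dots$ or at $1-t$. The weighted regret of a rule is
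$$J(\tau;x,\beta,t)=\int\big(\alpha^+(1-t)-\alpha\mathbf E_{\alpha,\beta}\tau\big)\,w(\alpha;x,\beta,t)\,d\alpha. \tag{3}$$
The expression in parentheses lies in $[0,c]$. We shall compare the two risks
$$r_\varepsilon(x,s,t)=\inf_{\varepsilon\text{-rules }\tau}\int_{\beta_0}^1J(\tau;x,\beta,t)\,\beta^{-1}\psi_k(s/\beta)\,d\beta, \tag{4}$$
$$r(x,s,t)=\inf_{\text{all rules }\tau}J(\tau;x,s,t). \tag{5}$$
The first is the posterior risk of batch processing, multiplied by the integral of the weight $w\beta^{-1}\psi_k(s/\beta)$ over $\Theta$. This is how the function studied in [1] is defined. The second corresponds to continuous observation with known variance $s$.

**Remark 1.** The recursion of [1] can be read off from (4), although we shall not use it. The weight equals $\varrho$ times the likelihood of $y_1,\dots,y_k$ times $n_k(s)=(k/(4\pi))^{1/2}s^{(k-3)/2}(2\pi e\varepsilon)^{k/2}$. Separating the first decision therefore gives a recursion with kernel $n_k(s)/n_{k+1}(s')$, where $s'$ is the updated value of $s$. This is [1, (17)–(21)].

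Now fix the variance $s>0$ and write $\mathbf E_0=\mathbf E_{0,s}$. Put
$$\varphi(x,t)=s^{-1/2}e^{-x^2/(2st)},\qquad e_\alpha(x,t)=e^{(\alpha x-\alpha^2t/2)/s},$$
$$G(x,t)=\int\alpha\, e_\alpha(x,t)\varrho(\alpha,s)\,d\alpha,\qquad Y_u=(x+X_u,\,t+u).$$
Then $w=\varphi e_\alpha\varrho$ and $g_1-g_2=\varphi G$. By the Cameron–Martin formula, $e_\alpha(Y_u)/e_\alpha(x,t)$ is the density of $\mathbf P_{\alpha,s}$ with respect to $\mathbf P_{0,s}$ up to time $u$. In particular, $e_\alpha(Y_u)$ and $G(Y_u)$ are $\mathbf P_{0,s}$-martingales. Since $\mathbf E_{\alpha,s}\tau=\int_0^{1-t}\mathbf P_{\alpha,s}(\tau>u)\,du$, formula (3) becomes
$$J(\tau;x,s,t)=(1-t)g_1-\varphi\,\mathbf E_0\int_0^\tau G(Y_u)\,du.$$
Consequently,
$$r=(1-t)g_1-\varphi v,\qquad v(x,t)=\sup_\tau\mathbf E_0\int_0^\tau G(Y_u)\,du. \tag{6}$$

For $h>0$, define $v_h=0$ for $t\ge1$ and
$$v_h(x,t)=\big(\min(h,1-t)\,G(x,t)+\mathbf E_0v_h(Y_h)\big)^+,\qquad t<1. \tag{7}$$
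The functions $G$, $v$, $v_h$ are $O(e^{c|x|/s})$ uniformly in $t$ and $h$, and $v_h$ is Borel in $(x,s,t)$. Let $\tau_h^s$ be the $h$-rule that stops at the first moment $jh$ with $v_h(Y_{jh})=0$, and at $1-t$ at the latest.

**Lemma 1.** *For every $h>0$,*
$$0\le J(\tau_h^s;x,s,t)-r(x,s,t)=\varphi\,(v-v_h)\le ch\int w(\alpha;x,s,t)\,d\alpha. \tag{8}$$

*Proof.* Consider the rules that may observe the whole path but stop only at multiples of $h$ or at $1-t$. Since $G(Y_u)$ is a martingale and $Y$ is Markov, (7) is the backward induction for maximizing the expectation in (6) over these rules. So the maximum is $v_h$, and $\tau_h^s$ attains it. Any rule can be delayed to the next such moment. The delay is at most $h$, so it changes (3) by at most $ch\int w\,d\alpha$. □

## 2. Limit of the Risk. Differential Equation

The function $w$ is bounded. It is also continuous in $\beta\in[\beta_0,1]$ uniformly in all its arguments, because $\varrho$ is uniformly continuous on $\Theta$ and $|\partial_\beta e^{-q/\beta}|\le1/\beta_0$ for $q\ge0$. Let $\omega$ be the corresponding modulus of continuity. The whole effect of the unknown variance is contained in the next estimate.

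**Lemma 2.** *There is a constant $C=C(c,\beta_0,\varrho)$ such that, with $\eta_h(d)=C(h+dh^{-1/2}+\omega(d))$, for all $s,\beta\in[\beta_0,1]$ and all $x,t,h$,*
$$r(x,s,t)-\eta_h(|\beta-s|)\le r(x,\beta,t)\le J(\tau_h^s;x,\beta,t)\le r(x,s,t)+\eta_h(|\beta-s|). \tag{9}$$

*Proof.* The rule $\tau=\tau_h^s$ takes values in $[0,1]$ and depends on at most $1/h$ independent normal increments. The Kullback–Leibler divergence between the laws of one increment under $\mathbf P_{\alpha,\beta}$ and $\mathbf P_{\alpha,s}$ is
$$\frac12\Big(\frac\beta s-1+\ln\frac s\beta\Big)\le\frac12\Big(\frac\beta s+\frac s\beta-2\Big)\le\frac{(\beta-s)^2}{2\beta_0^2}.$$
Pinsker's inequality, $\sup_A|P(A)-Q(A)|\le(\mathrm{KL}(P\|Q)/2)^{1/2}$, gives
$$|\mathbf E_{\alpha,\beta}\tau-\mathbf E_{\alpha,s}\tau|\le\frac{|\beta-s|}{2\beta_0h^{1/2}}.$$
Thus replacing $\beta$ by $s$ in (3) changes $J$ by $O(|\beta-s|h^{-1/2}+\omega(|\beta-s|))$. With (8), this proves the last inequality in (9). The middle one holds by (5). The first follows from these two by exchanging $s$ and $\beta$. □

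The equation of [1], in which $s$ is a parameter, is
$$\min\Big((1-t)g_1-r,\;\; r'_t+\frac r{2t}+\frac xt\,r'_x+\frac s2\,r''_{xx}+g_2\Big)=0,\qquad r(x,s,1)=0. \tag{10}$$
By a *solution* we mean a bounded continuous function of $(x,t)\in\mathbb R\times(0,1]$ that vanishes at $t=1$, has locally bounded generalized derivatives $r'_t,r'_x,r''_{xx}$ for $0<t<1$, and satisfies the equation almost everywhere. Remark 2 shows that continuous derivatives cannot be required.

**Theorem 1.** *Let $K\to\infty$, with arbitrary batch sizes $M$.*

*(a) For every $s>0$ other than $\beta_0$ and $1$, we have $r_\varepsilon(x,s,t)-r(x,s,t)\to0$ uniformly in $x$ and in $t=k\varepsilon\in[t_0,1]$.*

*(b) The Bayesian risk satisfies*
$$\lim_{K\to\infty}(\overline DN)^{-1/2}R_N=t_0\iint_\Theta\alpha^-\varrho\,d\alpha\,d\beta+\frac1{(2\pi t_0)^{1/2}}\int_{\beta_0}^1\!\int_{-\infty}^\infty r(x,s,t_0)\,dx\,ds. \tag{11}$$
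*The limit is the same if $D$ is disclosed before the control begins. It is attained by strategies that estimate the variance only once, at time $t_0$.*

*(c) For every $s>0$, the function $r$ is the unique solution of* (10). *A rule is optimal in* (5) *if and only if it follows the smaller term of* (10), *with ties resolved arbitrarily. Precisely, with probability one the first term must vanish when the rule stops, and the second must vanish at almost all earlier times. Stopping at the first zero of the first term is such a rule.*

The two values of $s$ omitted in (a) are also omitted in [1, Lemma 4].

*Proof.* In (a) and (b), take $h=\varepsilon\lceil K^{1/2}\rceil$. Then every $h$-rule is an $\varepsilon$-rule, $h\to0$ and $Kh\to\infty$. By (1),
$$(Z_k-1)h^{-1/2}\to0\quad\text{in probability, uniformly in }k\ge t_0K. \tag{12}$$

**(a)** The substitution $\beta=s/z$ turns (4) into
$$r_\varepsilon(x,s,t)=b_k\inf_{\varepsilon\text{-rules }\tau}\mathbf E\big[Z_k^{-1}J(\tau;x,s/Z_k,t)\big].$$
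The variable in brackets vanishes unless $s/Z_k\in[\beta_0,1]$, so it is bounded by a constant divided by $s$. If $s\notin[\beta_0,1]$, the probability of this event tends to zero, and $r_\varepsilon\to0=r$. If $\beta_0<s<1$, the probability tends to one, and
$$\mathbf E\big[Z_k^{-1}r(x,s/Z_k,t)\big]\le b_k^{-1}r_\varepsilon(x,s,t)\le\mathbf E\big[Z_k^{-1}J(\tau_h^s;x,s/Z_k,t)\big].$$
By (9) and (12), both bounds equal $r(x,s,t)+o(1)$, uniformly in $x$ and $t$. It remains to recall that $b_k\to1$.

**(b)** At time $t_0$, a strategy selects an $\varepsilon$-rule $\tau$ according to $x$ and the deviations $y_i-x/k_0$, and also according to $\beta$ if $D$ is disclosed. Given $\beta$, the deviations are independent of $(\alpha,x)$. Hence the normalized average regret is
$$t_0\iint_\Theta\alpha^-\varrho\,d\alpha\,d\beta+\frac1{(2\pi t_0)^{1/2}}\int_{\beta_0}^1\!\int_{-\infty}^\infty\mathbf EJ(\tau;x,\beta,t_0)\,dx\,d\beta, \tag{13}$$
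where $\mathbf E$ averages over the deviations. Since $J\ge r$, this is at least the right-hand side of (11).

Now let $\hat s$ be the point of $[\beta_0,1]$ nearest to the observed statistic $\beta Z_{k_0}$, and select $\tau=\tau_h^{\hat s}$. Then $|\hat s-\beta|\le|Z_{k_0}-1|$, so (9) and (12) give
$$0\le J(\tau;x,\beta,t_0)-r(x,\beta,t_0)\le2\eta_h(|Z_{k_0}-1|)\to0\quad\text{in probability}.$$
Also $J\le c\int w\,d\alpha$, which is integrable in $(x,\beta)$. By dominated convergence, (13) tends to the right-hand side of (11).

**(c)** Put $L=\partial_t+\frac s2\partial_x^2$. Direct differentiation shows that $Le_\alpha=0$ and
$$\Big(\partial_t+\frac1{2t}+\frac xt\,\partial_x+\frac s2\,\partial_x^2\Big)(\varphi f)=\varphi\,Lf.$$
So the operator on the left sends $(1-t)g_1$ to $-g_1$. Under the substitution $r=(1-t)g_1-\varphi v$, the two terms of (10) therefore become $\varphi v$ and $\varphi F$, where $F=-Lv-G$. The equation reads
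$$\min(v,F)=0,\qquad v(x,1)=0. \tag{14}$$

*Existence.* By (3) and (5), the function $r$ is bounded, and
$$v(x,t)=\sup_\tau\int\alpha\,\mathbf E_{\alpha,s}\min(\tau,1-t)\;e_\alpha(x,t)\varrho(\alpha,s)\,d\alpha, \tag{15}$$
where $\tau$ may now range over all stopping times. The integrals in (15) are locally Lipschitz in $(x,t)$, uniformly in $\tau$. Hence $v$ is locally Lipschitz. Clearly $v\ge0$ and $v(x,1)=0$.

Put $F_h=h^{-1}(v_h-\mathbf E_0v_h(Y_h))-G$. For $t\le1-h$, recursion (7) and the inequality $v_h\ge0$ give
$$0\le F_h\le|G|,\qquad F_h=0\ \text{ where }v_h>0. \tag{16}$$
In the sense of distributions,
$$F_h=-L\bar v_h-G,\qquad\text{where }\ \bar v_h=h^{-1}\int_0^h\mathbf E_0v_h(Y_u)\,du.$$
Indeed, the identity $\partial_u\mathbf E_0f(Y_u)=L\,\mathbf E_0f(Y_u)$ holds for smooth compactly supported $f$. It extends to $f=v_h$ by moving the Gaussian convolution and the time shift onto a test function. We then integrate it over $0\le u\le h$.

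By (8), $v-v_h=O(he^{c|x|/s})$. So both $v_h$ and $\bar v_h$ tend to $v$ locally uniformly as $h\to0$, and $F_h\to F$ as distributions. By (16), $F$ is a function with $0\le F\le|G|$. It vanishes on the open set $\{v>0\}$, since $v_h>0$ on any compact subset of it for small $h$. Finally, $v'_t$ and $v'_x$ are locally bounded, and hence so is $v''_{xx}=-2(F+G+v'_t)/s$. Thus $r$ is a solution.

*Uniqueness and optimal rules.* Take any solution of (10), and let $\tilde v,\tilde F$ be the corresponding functions in (14). We claim that every rule satisfies
$$\tilde v(x,t)-\mathbf E_0\int_0^\tau G(Y_u)\,du=\mathbf E_0\tilde v(Y_\tau)+\mathbf E_0\int_0^\tau\tilde F(Y_u)\,du. \tag{17}$$
This is Dynkin's formula, justified as follows. Let $\tau_n$ be the minimum of $\tau$ and the exit time of $Y$ from $\{|x|<n,\ t<1-1/n\}$. Apply Itô's formula up to $\tau_n$ to mollifications of $\tilde v$. Their images under $L$ converge to $L\tilde v$ almost everywhere and locally boundedly. Since $X_u$ has a density, (17) follows for $\tau_n$.

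As $n\to\infty$, the two integrals converge by dominated and monotone convergence. Because the solution of (10) is bounded, $\tilde v$ is at most a constant multiple of
$$U=\int_{-\infty}^\infty e_\alpha\,d\alpha=(2\pi/t)^{1/2}\varphi^{-1}.$$
The process $U(Y_u)$ is a martingale, so the variables $\tilde v(Y_{\tau_n})$ are uniformly integrable. This proves (17).

The right-hand side of (17) is nonnegative. By (14), it is zero for the rule that stops at the first zero of $\tilde v(Y_u)$. Comparison with (6) gives $\tilde v=v$. A rule is therefore optimal exactly when both terms on the right of (17) vanish, which is the stated criterion. □

**Remark 2.** If $\varrho(\cdot,s)$ gives positive mass to both signs of $\alpha$, the derivatives in (10) cannot all be continuous. In this case $G(\cdot,t)$ takes both signs, and (7) with $h=(1-t)/2$ shows that $v>0$ wherever $G\ge0$ and $t<1$. We have $F=0$ on $\{v>0\}$. We also have $F=-G>0$ almost everywhere on $\{v=0\}$, since generalized derivatives vanish almost everywhere on a level set.

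If $F$ were continuous, the set $\{F>0\}$ would thus be both open and closed in the strip $0<t<1$. It is not the whole strip, since $v>0$ somewhere. It is not empty, since (17) with $\tau=1-t$ would then give $v=(1-t)G$, which takes negative values. This is a contradiction.

**Remark 3.** Replacing the total time $T$ by $\max(T,t_0)$ changes the normalized regret by at most $ct_0$. So the strategies in (b) are asymptotically within $ct_0$ of the normalized Bayesian risk with no compulsory initial stage. The stage used to estimate the variance may therefore be an arbitrarily small part of the horizon.

## Conclusion

The limiting description of [1] rests on two estimates: the cost of delaying a decision (Lemma 1) and the sensitivity of a coarse rule to the variance (Lemma 2). They reduce the problem to known variance, where the differential equation follows from the one-step inequality (16). This removes the recursion in the sample variance, the asymptotics of its kernel and the Taylor expansion of the risk. It also establishes the convergence of the risks and the uniqueness of the solution without any smoothness assumption on the risk.
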